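# A Short Convergence Proof for LSH-based Collision Queries, with a Correction for Local Paths

Claude

*Autonomous unpublished manuscript*

**Abstract** Pan, Chitta and Manocha predict collisions from stored samples retrieved by locality-sensitive hashing (LSH). They state that the prediction converges to exact collision detection for every threshold. We give a short proof based on one observation: once the k nearest neighbors are close to the query, the hash tables return exactly those neighbors with overwhelming probability. We consider a fixed query that does not merely graze an obstacle, and samples that accumulate at the query and are independent of the hash functions. Convergence follows in a few lines for points, and for short, straight, collision-free paths when the prior collision probability is at most 1/2. For colliding paths, the original statement is false when k is fixed. We prove it under the further conditions that the samples are uniform, the subdivision of the path is refined, and k grows slowly.

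## 1 Introduction

A sample-based motion planner tests many configurations and local paths for collision. Pan, Chitta and Manocha [14] proposed keeping the outcomes and using them to predict later ones. Their method retrieves k stored samples near a query by LSH, computes a collision probability from them, and compares it with a threshold. Their analysis culminates in a convergence theorem [14, Theorem 5]: for any threshold in (0,1), the prediction approaches the exact answer as the dataset grows. This is the theorem we treat.

The original proof starts from the approximate near-neighbor theorem, with its success probability $1/2-1/e$, and amplifies that probability by a binomial sum over nearby samples. It has three gaps. The sum treats the retrievals of different samples as independent, although they share the same hash functions. The volume of a shrinking neighborhood is treated as a constant. Finally, the convergence of the computed collision probability is asserted without being derived from its formula.

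**Main Results:** We replace both the near-neighbor theorem and the amplification by a single inequality (Lemma 1), which shows that the LSH search becomes exact. Far samples and the approximation factor then play no role. Fix a non-grazing query and suppose that the samples accumulate at it and are independent of the hash functions. For every threshold, we obtain the following (Theorem 1):

- Point queries converge, with k fixed and with no further condition on the sampling scheme.
- The same holds for straight collision-free paths shorter than $(\ln 2)/\lambda$, where $\lambda$ is the method's weight parameter, if the prior collision probability is at most 1/2.
- Under the same conditions, colliding paths converge if the samples are independent and uniform, the subdivision is refined, and k tends to infinity slowly.

The statements for paths are narrower than the original one, which cannot be proved as it stands. With k fixed, no rule based only on the retrieved neighbors converges on all paths (Theorem 2).

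Section 2 reviews earlier work and Section 3 describes the method. Section 4 contains the whole proof, and Section 5 gives the counterexamples.

## 2 Related Work

This section identifies the closest results and the ideas that we borrow.

### 2.1 Convergence of Nearest Neighbor Rules

The collision predictor is due to [14]. Pan and Manocha developed the approach further in a journal article [15], whose full text we have not consulted; our comparisons refer to [14].

Deducing consistency from the convergence of neighbors to the query goes back to Cover and Hart [7]. Conditioning on the distance to the (k+1)-st neighbor is also standard; see, e.g., [5]. Pestov [16] proves consistency of an approximate k-NN classifier, and Efremenko et al. [9] construct a Bayes-consistent classifier from LSH buckets. Both allow noisy labels, but they treat other decision rules and only point queries.

### 2.2 LSH and Exact k-NN Search

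The table structure and the bound on the probability of missing one sample are due to Indyk and Motwani [12]; see also [1]. It is well known that repetition or suitable parameters let LSH find exact neighbors with high probability [2, 6, 11]. Lemma 1 is an instance of this principle. What it contributes here is that the parameters of [14] already suffice, for lines as well as points. We use the line embedding of [14], which is related to the quadratic embeddings in [3, 13].

## 3 Overview

This section states the method of [14] and fixes the conventions left open there.

### 3.1 Notations and Symbols

The configuration space $\mathcal C\subset\mathbb R^d$ is the closure of a nonempty bounded open set. The obstacle region $\mathcal C_{\rm obs}\subset\mathcal C$ is closed. The dataset consists of $N$ samples in $\mathcal C$, each labeled as colliding or free. We write $B(y,s)$ for the open ball of radius $s$ about $y$.

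A query $Q\subset\mathcal C$ is a point or a path. The method sees a path only through the segment joining its endpoints, so we take paths to be segments, with $d\ge2$. A path has length $|Q|>0$ and spans a line $l$. A query is *grazing* if it meets $\mathcal C_{\rm obs}$ but not its interior.

Samples are ranked by their distance to the query point, or to $l$, with ties broken by index. The $j$-th smallest distance is denoted by $r_j$.

### 3.2 LSH-based k-NN Query

Two hash families are used:
$$h(z)=\operatorname{sgn}(u\cdot z)\qquad\text{and}\qquad h(z)=\lfloor (u\cdot z+b)/W\rfloor .$$
Here $u$ is a standard Gaussian vector and $b$ is uniform on $[0,W]$. The probability that $h(z)=h(z')$ is, respectively,
$$1-\frac{\angle(z,z')}{\pi}\qquad\text{and}\qquad \mathbb E\max\Big\{0,\;1-\frac{|G|\,\|z-z'\|}{W}\Big\},\tag{1}$$
where $G$ is a standard normal variable [4, 8]. Each expression is continuous and strictly decreasing in the angle or distance, and equals 1 at zero. For the sign hash, a query point must be nonzero.

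Point queries use $h$ directly. For a line $l=a+\mathbb Rv$ with $\|v\|=1$, fix $R>\max_{x\in\mathcal C}\|x\|$ and put
$$z_x=\big(x,\,1,\,\sqrt{R^2-\|x\|^2}\big),\qquad A=(\mathrm{Id}-vv^T)\,(\mathrm{Id}\;\;{-a}\;\;0).$$
The hash is applied to the matrices $V(x)=z_xz_x^T$ and $V(l)=-A^TA$, read as vectors. All $V(x)$ have norm $R^2+1$, and
$$V(x)\cdot V(l)=-\|Az_x\|^2=-\operatorname{dist}(x,l)^2 .$$
By (1), $x$ and $l$ therefore receive the same hash value with probability $\varphi(\operatorname{dist}(x,l))$, where $\varphi$ is strictly decreasing.

The tables depend on constants $0<p_2<p_1<1$. For a line, these are $p_1=\varphi(r)$ and $p_2=\varphi(r(1+\varepsilon))$, where $r,\varepsilon>0$. For a point, any such constants will do. The design parameters $r,\varepsilon,W$ do not vary with $N$. There are $L$ independent tables, each keyed by $M$ independent hashes, where
$$M=\lceil\log_{1/p_2}N\rceil,\qquad L=\lceil p_1^{-M}\rceil .$$
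Up to rounding, $L=N^\rho$ with $\rho=\log p_1/\log p_2$, as in [14].

A sample is a *candidate* if it shares the query's key in some table. Following [14, Section 3.3], the search examines all candidates. It returns the $k$ nearest ones, or all of them if there are fewer.

### 3.3 Collision Probability

The returned samples determine a collision probability, which we call the *score*. The method reports a collision when the score exceeds a threshold $t\in(0,1)$. Fix $\lambda>0$.

For a point, the score is the weighted fraction of returned samples that collide, with weights $e^{-\lambda\|x-Q\|}$. It is 0 if nothing is returned.

For a path, let $S$ consist of the returned samples whose projections onto $l$ lie in $Q$. Divide $Q$ into $I$ equal pieces with midpoints $m_i$, and put $f(s)=e^{\lambda s}-1$. Equations (11)–(13) of [14], written as odds, give piece $i$ the posterior collision probability $q_i$ defined by
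$$\frac{q_i}{1-q_i}=\theta\;\frac{\prod_{x\in S\text{ free}}f(\|x-m_i\|)}{\prod_{x\in S\text{ colliding}}f(\|x-m_i\|)} .\tag{2}$$
The prior odds $\theta$ are not specified in [14]. We allow any fixed $\theta\in(0,1]$, which includes the uniform prior.

For a fixed $\kappa\ge0$, labels $c_i\in\{0,1\}$ are chosen to minimize
$$\sum_{i=1}^{I}|c_i-q_i|+\kappa\sum_{i=1}^{I-1}(c_i-c_{i+1})^2 .\tag{3}$$
We take the all-zero labeling whenever it is optimal. The score is $\max\{q_i:c_i=1\}$, or 0 if all labels vanish.

## 4 Convergence of Probabilistic Collision Detection

We first remove the hashing from the problem and then examine the exact neighbors.

### 4.1 Exactness of the LSH Query

**Lemma 1.** *For each query there are constants $r_0,\gamma>0$ with the following property. On any dataset with $r_k\le r_0$, the search returns the exact $k$ nearest neighbors, except with probability at most $k\exp(-N^\gamma)$.*

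*Proof.* Choose $r_0>0$ and $p>p_1$ so that each sample within distance $r_0$ agrees with the query on a single hash with probability at least $p$. For a point, this is possible by the continuity of (1). For a line, take $r_0=r/2$ and $p=\varphi(r/2)$. Such a sample fails to be a candidate with probability at most
$$(1-p^M)^L\le\exp\big(-(p/p_1)^M\big)\le\exp(-N^\gamma),\qquad \gamma=\frac{\log(p/p_1)}{\log(1/p_2)} .\tag{4}$$
Take a union bound over the $k$ nearest samples. ∎

### 4.2 Convergence of the Collision Query

**Theorem 1.** *Fix $t\in(0,1)$ and a non-grazing query $Q$, and let $N\to\infty$. The numbers $k$ and $I$ may be fixed or depend on $N$. Assume that the dataset is independent of the hash functions and that $r_k\to0$ in probability. If $Q$ is a path, assume also that $\lambda|Q|<\ln2$ and $0<\theta\le1$.*

*(a) If $Q$ is a point, the error probability tends to 0.*

*(b) If $Q$ is a collision-free path, the error probability tends to 0.*

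*(c) Let $Q$ be a colliding path, let the samples be independent and uniform in $\mathcal C$, and let $k=o(\log\min\{N,I\})$. Then the error probability is at most $(1-\alpha)^k+o(1)$, where $\alpha\in(0,1)$ depends only on $Q$, $\mathcal C$ and $\mathcal C_{\rm obs}$. In particular, it tends to 0 if $k\to\infty$.*

The condition $r_k\to0$ holds for fixed $k$ and the first $N$ terms of any sequence dense in $\mathcal C$. By the law of large numbers, it also holds for independent uniform samples whenever $k=o(N)$.

*Proof.* By Lemma 1 and $k\le N$, we may assume that the search returns the exact neighbors. This discards an event of probability $o(1)$.

(a) All configurations near $Q$ have the same status as $Q$. Once $r_k$ is small, so do all $k$ neighbors. The score is then exactly 1 if $Q$ collides and exactly 0 otherwise.

(b) Every member of $S$ is within $r_k$ of $Q$, and so within $|Q|+r_k$ of every midpoint. Once $r_k$ is small, all members of $S$ are free and every value of $f$ in (2) is below 1. Hence every $q_i\le1/2$, the all-zero labeling minimizes (3), and the score is 0.

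(c) Choose $y\in Q$ and $\eta>0$ with $B(y,3\eta)\subset\mathcal C_{\rm obs}$ and $B(y,\eta)\cap l\subset Q$. Put $\alpha=\eta/\operatorname{diam}\mathcal C$. Let $Z_s$ be the cylinder with axis $l$, center $y$, length $\eta$ and radius $s$. It lies in $B(y,\eta)$ when $s\le\eta/2$.

*Some neighbor lies near $y$.* The number of samples in $Z_{N^{-1/d}}$ is binomial, with mean of order $N^{1/d}\gg k$. By Chebyshev's inequality, $r_{k+1}\le N^{-1/d}$ with probability $1-o(1)$.

Given $r_{k+1}=s\le N^{-1/d}$, the $k$ neighbors, taken in random order, are independent and uniform in $\{x\in\mathcal C:\operatorname{dist}(x,l)<s\}$. This set contains $Z_s$ and fits in a cylinder of radius $s$ and length $\operatorname{diam}\mathcal C$. So some neighbor $x$ lies in $Z_s$, except with probability at most $(1-\alpha)^k$. This $x$ collides and belongs to $S$.

*One such neighbor suffices.* Fix an integer $J>4\kappa$. Take $J$ consecutive pieces, one of which contains the projection of $x$. Their midpoints are within $\delta=N^{-1/d}+J|Q|/I$ of $x$. For large $N$ they lie in $B(y,2\eta)$, so they are at least $\eta$ from every free sample. As in (b), every value of $f$ in (2) is below 1, and so is $f(\eta)$. Thus, on these pieces,
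$$\frac{q_i}{1-q_i}\ge\frac{\theta f(\eta)^k}{f(\delta)}\longrightarrow\infty,$$
because $f(\delta)\sim\lambda\delta$ and $k=o(\log(1/\delta))$.

Eventually all $J$ pieces have $q_i>\max\{t,3/4\}$. If they were all labeled 0, relabeling them 1 would lower the first term of (3) by more than $J/2>2\kappa$ and raise the second by at most $2\kappa$. So one of them is labeled 1, and the score exceeds $t$. ∎

*Remark 1.* The proof in [14] identifies a false negative with the absence of a colliding neighbor. Consider accordingly the rule that reports a collision exactly when $S$ contains a colliding sample. For this rule, the last step of (c) is unnecessary. Parts (b) and (c) then hold with no condition on $\lambda$, $\theta$ or $I$, and (c) holds for all $k=o(N)$, since it needs only $r_{k+1}\le\eta/2$.

*Remark 2.* Theorem 1 concerns accuracy only and does not use the retrieval guarantee [14, Theorem 4]. For completeness, that guarantee follows by the standard argument of [10, 12]. A sample within $r$ of $l$ fails to be a candidate with probability at most $\exp(-Lp_1^M)\le1/e$. The query's buckets contain on average at most $LNp_2^M\le L$ entries farther than $r(1+\varepsilon)$, so they contain $2L$ or more with probability at most 1/2. Hence, if some sample lies within $r$, scanning at most $2L=O(N^\rho)$ entries finds one within $r(1+\varepsilon)$ with probability at least $1/2-1/e$.

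## 5 Limits of Convergence

This section shows why the original statement needs qualification. Throughout, the samples are independent and uniform in $\mathcal C=[0,1]^2$.

Grazing queries must be excluded. If the obstacle is the left half of the square, the center collides, but its nearest neighbor is free with probability 1/2. Paths present further obstructions.

**Theorem 2.** *Let $Q=[0,1]\times\{1/2\}$ and $\theta=1$.*

*(a) Fix $k$ and any decision rule that sees the dataset only through $N$ and the labeled samples returned by the search. Its error probabilities for $\mathcal C_{\rm obs}=\emptyset$ and for $\mathcal C_{\rm obs}=[1/3,2/3]\times[0,1]$ sum to at least $(2/3)^k-o(1)$.*

*(b) Let $\mathcal C_{\rm obs}=\emptyset$, $\lambda=100$, $k=1$, $t=1/2$ and $I\to\infty$. The method of Section 3 errs with probability tending to 1.*

*(c) Let $\mathcal C_{\rm obs}=[0.05,0.15]\times[0,1]$, $\lambda=1/2$, $I=1$, $k\to\infty$ and $k=o(N)$. The method of Section 3 errs with probability tending to 1.*

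*Proof.* By Lemma 1, we may again use the exact neighbors. Distance to $l$ depends only on the second coordinate, so the first coordinates of the neighbors are independent and uniform on $[0,1]$.

(a) Use the same samples and hashes in both environments. With probability $(2/3)^k$, all neighbors avoid the strip. The rule then receives the same input in both environments, although the correct answers differ.

(b) A midpoint at least 0.03 from the single neighbor has odds at least $e^3-1$, so its $q_i$ exceeds 0.95. For large $I$, at least 90% of the midpoints are of this kind, and the all-one labeling is cheaper than the all-zero labeling. Any labeling cheaper than the all-zero one assigns 1 to some piece with $q_i>1/2$. Hence a collision is reported.

(c) With probability tending to 1, there are $(0.1+o(1))k$ colliding neighbors, each at least 0.35 from the midpoint. At least $(0.6-o(1))k$ free neighbors are closer than 0.35. Since $f$ is increasing and is below 1 at all the distances involved, (2) gives $q_1<1/2$. The score is therefore 0. ∎

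Part (a) refutes the convergence claim for paths with fixed $k$, which is the regime used in the proof of [14]. Parts (b) and (c) show that the length and growth conditions in Theorem 1 cannot simply be deleted.

*Remark 3.* A small change to the method restores convergence with fixed $k$. Among the candidates for $l$, select the $k$ nearest to each midpoint, compute their point score, and take the maximum over the midpoints.

Suppose that $Q$ is non-grazing, $I\to\infty$, and the samples form a dense sequence independent of the hashes. By (4), all samples within $r_0$ of $l$ are candidates, except with probability at most $N\exp(-N^\gamma)$. By density and compactness, the distance from a point of $Q$ to its $k$-th nearest sample tends to 0 uniformly on $Q$. So, with probability tending to 1, every midpoint of a free path has score 0, while a colliding path has a midpoint in $B(y,\eta)$ with score 1. This holds for every $\lambda$ and every threshold.

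## 6 Conclusion and Future Work

With the table parameters of [14], a sample close to the query is missed with probability at most $\exp(-N^\gamma)$. This reduces the convergence of LSH-based collision queries to elementary facts about exact neighbors. Under the hypotheses of Theorem 1, a fixed $k$ suffices for points and free paths, while colliding paths in general require $k$ to grow.

We do not claim that the constant $\ln 2$ or the logarithmic bound on $k$ is optimal. We have also treated only a fixed query and data independent of the hashes. The planner guarantees in [14, Theorem 6] involve adaptively chosen queries and samples, and would need a separate argument.
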